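# When Can Peers Help a Client Forget? A Curvature Threshold for View-Certified Decentralized Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lamri and Maniatakos certify decentralized unlearning on *views*: the messages seen by each peer must look as if the forget set had never existed. The peers that help with a deletion are therefore also the parties from whom it must be hidden. We ask how much help they can still give. For a model that minimizes a smooth, strongly convex empirical risk, the answer depends on the Lipschitz constant $M$ of the Hessian. When $m$ of $n$ examples are deleted in dimension $d$, there is a threshold at $M\approx n/(m\sqrt d)$, which we locate up to logarithmic factors for constant $\varepsilon$. We show that (i) below it, $k\le d$ peers reduce the noise variance by a factor of about $k$, with noise added only at the requesting client; (ii) above it, every protocol is, up to a constant, no better than perturbing the model alone or retraining on those $k$ peers; and (iii) for $M\gtrsim n/m$, a worst-case version of this barrier survives arbitrary local computation and exponentially long messages. Deletion capacity consequently stops growing with the number of helpers, and can be about $\sqrt d$ times smaller than under a certificate on the output alone.

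## 1. Introduction

Certified unlearning asks that a model updated after a deletion be statistically close to one produced without the deleted data [3, 4]. Efficient methods compute a correction from the forget set and some retained data, then mask the remaining error with noise. A more accurate correction needs less noise. With forget-set gradients and $T$ retained samples, the noise variance falls like $1/T$ [5].

In a network, most retained data belongs to other users. Lamri and Maniatakos [1] accordingly require each peer's view of the unlearning protocol to be certified, and they ask whether a client can unlearn without involving everyone. This raises a circular difficulty. To compute its correction, the client needs the curvature of its peers' losses near the trained model. To tell them where that is, it must first hide the influence of the forget set, which is what the correction was for.

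We ask: *how much deletion capacity can $k$ peers contribute when their own views must be certified?* To our knowledge, no lower bound was known that distinguishes a certificate on views from a certificate on the output.

Our **contributions** are the following. Each user holds $n_0$ examples, and $\gamma$ is the tolerated excess risk.

- *A tight barrier.* Above the threshold, the minimax excess population risk with $k$ helpers is
$$\Theta\Big(\frac1n+\min\Big\{\frac1{kn_0},\ \frac{d\,m^2\ln(1/\delta)}{\varepsilon^2n^2}\Big\}\Big).$$
The lower bound allows unlimited communication, non-colluding peers and exponentially many second-order queries (Theorem 5.2).
- *An algorithm.* Below the threshold, a Newton method with shrinking noisy probes matches the variance-reduction rate known for output certificates, even if all peers collude (Theorem 5.1).
- *Capacity.* From about $1/(M^2\gamma)$ helpers until there are enough to retrain, deletion capacity stays at $\widetilde\Theta\big(\frac n{\sqrt d}\max\{\sqrt\gamma,1/M\}\big)$ (Corollary 5.4).
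- *A barrier without oracles.* A communication lower bound covers peers that know their losses completely (Theorem 5.3).

## 2. Related Work

**Private decentralized learning.** View-based guarantees originate in network differential privacy [2] and were brought to unlearning in [1]. Wu et al. [9] give decentralized Newton corrections with a certificate on the final models. Learner-private optimization [11] hides the minimizer from someone who watches the queries, and private-oracle lower bounds [12] constrain the answers. In our problem the answers are exact and the retained minimizer may be revealed. Only its displacement by the forget set is secret.

**Certified unlearning.** Newton updates are due to [3, 4], and [10] distinguishes algorithms with and without secret state. With unrestricted data access and $\varepsilon\le1$, the optimal risk is $1/n+(m/n)^2$ up to the condition number [8]. The lower bounds of [6, 7, 21] restrict access to the forget set, the retained data or stored information. The closest algorithm is that of Van Waerebeke et al. [5], which uses forget-set gradients to escape the lower bound of [6]. We allow both kinds of data and show that, for general smooth losses, certifying views removes this gain. Our rate resembles the "better of two baselines" results for private learning with public data [13].

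**Borrowed techniques.** Shrinking a confidence ball to reduce noise is the idea of CoinPress [14]. Hiding a perturbation from an oracle is classical [17]. Lemma A.2 combines packing [15] with group privacy, in the spirit of [16]. Theorem 5.3 is modeled on the single-server bound for private information retrieval [18] and uses the information method of [19]. The main new step shows that the certificate itself keeps every query away from the optimum.

## 3. Problem Statement

A requester $u$ and $N$ peers form a complete graph. Each holds $n_0$ examples, so $n=(N+1)n_0$. We identify an example $z$ with its loss. For $M\in(0,\infty]$, the data space $\mathcal Z_M$ consists of the $C^2$ losses on $\mathbb R^d$ such that
$$\tfrac12I\preceq\nabla^2\ell(\theta;z)\preceq2I,\qquad\|\nabla\ell(0;z)\|\le1,\qquad\nabla^2\ell(\cdot;z)\text{ is $M$-Lipschitz in operator norm.}$$
The case $M=\infty$ assumes only smoothness and strong convexity.

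The forget set $D_f\subset D_u$ has size at most $m$, where $1\le m<n_0$ is public. Put $r=m/n$ and $\omega=N/(N+1)$. Let $\ell_v$, $\ell_f$ and $\ell_{u\setminus f}$ be the average losses on $D_v$, $D_f$ and $D_u\setminus D_f$. Training returns the minimizer $\theta_0$ of the user-averaged risk and stores nothing else. Retraining would return the minimizer $\theta_1$ of
$$F=(1-\omega)\,\ell_{u\setminus f}+\frac\omega N\sum_{v=1}^N\ell_v .$$

**Definition 3.1 (Protocol).** User $u$ starts with a token and the input $(\theta_0,D_u\setminus D_f,D_f)$. Peer $v$ has only $D_v$. Users have memory and private coins, and act only while holding the token, which may carry any message. At the end $u$ outputs $\hat\theta$.

In a *$(k,Q)$-protocol*, at most $k$ peers receive the token, and each accesses its data through at most $Q$ queries. A query at $w$ returns the values, gradients and Hessians of that peer's examples at $w$. These budgets hold whichever vector is supplied as $\theta_0$.

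**Decentralized formulation.** A peer's *view* consists of its coins and the messages it sends or receives. Given those messages, the law of its coins depends only on $D_v$, so this is equivalent to the message-only view of [1]. We write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged.

**Definition 3.2 (Certificates, after [1]).** A protocol is *view-certified* if some randomized certifier, given only $D\setminus D_f$, produces a model and views with the following property. For every dataset and request, $\hat\theta$ and each single peer's view are separately $\approx_{\varepsilon,\delta}$ to their counterparts. The protocol is *output-certified* if this is required only of $\hat\theta$.

Our lower bounds allow any certifier. Our upper bounds use the certifier of [1], which runs the protocol from $\theta_1$ with an empty request.

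**Definition 3.3 (Deletion capacity [1, 4]).** Let $\mathcal L$ be the population risk under a distribution $\mathcal P$ on $\mathcal Z_M$, and set
$$\mathrm{Risk}=\sup_{\mathcal P}\ \mathbb E\Big[\max_{D_f\subset D_u,\ |D_f|\le m}\mathcal L(\hat\theta)-\mathcal L^*\Big],$$
with the expectation over $D\sim\mathcal P^n$ and the coins. The capacity $m^\star$ is the largest $m<n_0$ for which some view-certified $(k,Q)$-protocol has $\mathrm{Risk}\le\gamma$.

**Parameter range.** The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. Write $\Lambda=\ln(1/\delta)$ and $\Lambda_Q=\ln(Q/\delta)$. Throughout, we assume
$$0<\varepsilon\le1,\quad 1\le k\le N/2,\quad 0<\delta\le\min\{1/n,(c\varepsilon/N)^4\},\quad Q\ge C\ln n,\quad d\ge C\Lambda_Q. \tag{1}$$

**Proposition 3.4 (Baselines).** *For every $M\le\infty$ there are $(k,Q)$-protocols that are*

- *(a) view-certified, using no peer, with risk $O\big(\frac1n+\frac{d\Lambda r^2}{\varepsilon^2}\big)$;*
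- *(b) view-certified, ignoring $\theta_0$, with risk $O\big(\frac1{kn_0}\big)$;*
- *(c) output-certified, with risk $O\big(\frac1n+\frac{d\Lambda^2r^2}{\varepsilon^2\min\{k,d\}}\big)$.*

**Proof sketch.** Perturb $\theta_0$ for (a), retrain on $k$ peers for (b), and use the control variate of [5] for (c). None of these methods is new. Appendix B.1 verifies the bounds in our setting.

## 4. Algorithm Design

### 4.1 Motivation

Since $\theta_0$ minimizes the full objective, $u$ can compute the retained gradient on its own:
$$g:=\nabla F(\theta_0)=\frac{|D_f|}{n}\big(\nabla\ell_{u\setminus f}-\nabla\ell_f\big)(\theta_0), \tag{2}$$
with $g=0$ for an empty request. It lacks only the curvature that converts $g$ into $\theta_0-\theta_1$. Baseline (c) obtains this by sending $\theta_0$ to the peers, which a view certificate forbids.

### 4.2 Shrinking Probes

Suppose $u$ knows $\theta_1$ to within $\varrho$. It can then safely publish a noisy *probe* at distance about $\sqrt d\,\varrho$ from $\theta_1$. Hessians at the probe are wrong by about $M\sqrt d\,\varrho$, so a Newton step of length $O(r)$ locates $\theta_1$ to within about $Mr\sqrt d\,\varrho$. When $Mr\sqrt d\ll1$, repeating the procedure contracts the error.

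> **Algorithm 1: Probe-Newton**
>
> *Parameters.* Let $J=\lceil\log_2(2k)\rceil$, $\ \beta=400Mr^2+160r\sqrt{\Lambda/k}$ and $\varrho_j=20r\,2^{-j}+2\beta$. Let $\kappa_j=4\sqrt{J\Lambda}/\varepsilon$ for $j<J$, and $\kappa_J=4\sqrt\Lambda/\varepsilon$. The vectors $Z_j\sim\mathcal N(0,I_d)$ are independent.
>
> 1. User $u$ computes $g$, sets $\bar\theta_0=\theta_0$, and draws a list $S$ of $k$ independent uniform peers.
> 2. For $j=0,\dots,J-1$:
>    - $u$ puts $S$ and $w_j=\bar\theta_j+\kappa_j\varrho_jZ_j$ on the token.
>    - The token tours $S$ and returns $\sum_{v\in S}\nabla^2\ell_v(w_j)$.
>    - $u$ sets $\bar\theta_{j+1}=\theta_0-\nabla^2F_S(w_j)^{-1}g$, where $F_S=(1-\omega)\ell_{u\setminus f}+\frac\omega k\sum_{v\in S}\ell_v$.
> 3. Return $\hat\theta=\bar\theta_J+\kappa_J\varrho_JZ_J$.

The algorithm uses $O(k\log 2k)$ hops, each carrying a $d\times d$ matrix. Only $u$ adds noise.

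## 5. Theoretical Analysis

### 5.1 Below the Threshold

**Theorem 5.1 (Peers help).** *If $Mr\sqrt{dJ\Lambda}\le\varepsilon/1000$, then Probe-Newton is view-certified and*
$$\mathrm{Risk}=O\Big(\frac1n+\frac{d\Lambda^2r^2}{\varepsilon^2\min\{k,d\}}\Big).$$
*The certificate holds jointly for the output and all views.*

*Proof sketch.* By induction, $\|\bar\theta_j-\theta_1\|\le\varrho_j$ with high probability. The probes then compose as Gaussian mechanisms. See Appendix B.2.

### 5.2 Above the Threshold

When the contraction fails, no other protocol can replace it.

**Theorem 5.2 (Peers can only retrain).** *Suppose that*
$$M\ \ge\ C\sqrt{\frac{\Lambda_Q}{d}}\ \Big(\frac nm+\frac{\Lambda_Q\sqrt{kn_0}}{\varepsilon}\Big). \tag{3}$$
*Then the smallest risk of a view-certified $(k,Q)$-protocol is*
$$\Theta\Big(\frac1n+\min\Big\{\frac1{kn_0},\ \frac{d\Lambda r^2}{\varepsilon^2}\Big\}\Big).$$
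*Every protocol certified on $\mathcal Z_M$ already incurs this risk on i.i.d. mean estimation with a random forget set.*

The second summand in (3) matters only when $r^2\ge\varepsilon^2/(\Lambda_Q^2kn_0)$. For constant $\varepsilon$, retraining on $k$ peers then has risk $\widetilde O(r^2)$ anyway.

*Proof sketch.* Let the forget set pull the model in a random direction $\nu$. A certified view is nearly independent of $\nu$. Hence any query within about $r\sqrt d$ of the optimum must agree with the optimum along $\nu$ to within a small multiple of $r$.

We build two datasets that give $u$ the same model and request. They differ in curvature near the optimum, and their optima differ along $\nu$. The *first* query near the optimum is made before that curvature has been seen, so it cannot agree with both optima. Such a query is therefore almost never made.

Curvature hidden in this unvisited region forces the output to be differentially private with respect to the retained optimum. A packing argument then gives the rate. See Appendix B.3.

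### 5.3 Peers That Know Their Losses

A peer might inspect its loss directly and report whatever is unusual about it. A *white-box $(k,B)$-protocol* allows this. It replaces the query restriction by the requirement that each peer's list of messages range over at most $2^B$ values.

**Theorem 5.3 (Communication barrier).** *Let $M\ge Cn/m$ and $B\le2^{d/2}$. For every view-certified white-box $(k,B)$-protocol, there are a dataset and a request with*
$$\mathbb E\|\hat\theta-\theta_1\|^2\ \ge\ c\min\Big\{\frac1k,\ \frac{d\Lambda r^2}{\varepsilon^2}\Big\}.$$

The second term is attained by baseline (a), which sends no messages. Here the data are worst-case, and the hard losses have exponentially long descriptions. Long descriptions are necessary, since otherwise the peers could send their data to $u$.

*Proof sketch.* Each peer's loss encodes a large table, and the forget set determines the entry that $u$ needs. Retrieving this entry under a view certificate amounts to private information retrieval. See Appendix B.4.

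### 5.4 Deletion Capacity

**Corollary 5.4 (Saturation).** *Let $k\le d$, $\ C/n\le\gamma\le c/(kn_0)$ and $M\ge\Lambda_Q^{3/2}/(\varepsilon\sqrt{\gamma k})$. Up to rounding down and the cap $m^\star<n_0$,*
$$\frac{c\,\varepsilon n}{\sqrt{d\Lambda}}\max\Big\{\sqrt\gamma,\ \frac1{M\sqrt J}\Big\}\ \le\ m^\star\ \le\ \frac{Cn}{\sqrt d}\max\Big\{\varepsilon\sqrt{\frac\gamma\Lambda},\ \frac{\sqrt{\Lambda_Q}}M\Big\}.$$
*In particular, $m^\star=\Theta\big(\varepsilon n\sqrt{\gamma/(d\Lambda)}\big)$ when $M=\infty$.*

*Proof.* Suppose $m$ exceeds the right side. Then the first summand of (3) contributes at most $M/2$. So does the second, because $kn_0\le c/\gamma$ and $k\le d$. Theorem 5.2 now gives $\mathrm{Risk}>\gamma$.

On the left, the first term follows from Proposition 3.4(a). At the second term Theorem 5.1 applies, and its noise contribution is $O(c^2\Lambda/(M^2k))\le\gamma/2$. ∎

### 5.5 Comparison with Output Certificates

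Table 1 summarizes the results for constant $\varepsilon$ and for $k,\gamma$ as in Corollary 5.4.

| Hessian Lipschitz constant | Capacity, views certified | Capacity, output certified |
|---|---|---|
| $M\lesssim1/\sqrt{\gamma k}$ | $\Omega(n\sqrt{\gamma k/d})$ | $\Omega(n\sqrt{\gamma k/d})$ |
| $1/\sqrt{\gamma k}\lesssim M\lesssim1/\sqrt\gamma$ | $\Theta(n/(M\sqrt d))$ | $\Omega(n\sqrt{\gamma k/d})$ |
| $M\gtrsim1/\sqrt\gamma$ | $\Theta(n\sqrt{\gamma/d})$ | $\Omega(n\sqrt{\gamma k/d})$ |

*Table 1. Logarithms and the cap $m<n_0$ are omitted.*

**Interpretation.** Take $M=\infty$, the statistically optimal tolerance $\gamma=\Theta(1/n)$, and $k=d$ helpers among $N\ge Cd$ peers, with $n_0\ge N$. An output certificate supports $\widetilde\Omega(\sqrt n)$ deletions. A view certificate supports only $\widetilde\Theta(\sqrt{n/d})$, which $u$ achieves without contacting anyone.

**Effect of decentralization.** Our lower bounds constrain one peer at a time, while our view-certified protocols tolerate a coalition of all peers. In the last two rows, non-collusion therefore improves capacity by at most logarithmic factors.

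**Relation to RR-DU.** The algorithm RR-DU of [1], started from $\theta_0$ and run for at most $\min\{k,Q\}$ hops, is a $(k,Q)$-protocol. Its privacy accounting charges the steps taken at $u$, but not the dependence of the starting model on $D_f$. That dependence drives Theorem 5.2, and explains why the noise here must grow with $m$.

## 6. Conclusion and Future Work

Under a view certificate, peers can improve a client's correction until the deletion size reaches about $n/(M\sqrt d)$. Beyond that point, their only use is retraining.

The lower bounds concern protocols that start from the minimizer, have a hard cap on participation, and are certified on every dataset. They do not cover stored Hessians, peers that keep $\theta_0$ outside their certified view, or computational indistinguishability.

Two quantitative questions remain open. Our conditions on $Mr\sqrt d$ differ by a factor $O(\sqrt{J\Lambda\Lambda_Q}/\varepsilon)$, and we do not claim that the rate below the threshold is optimal. We also do not know whether Theorem 5.3 extends down to $M\approx n/(m\sqrt d)$.

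## Appendix A. Additional Notation and Tools

We use three standard facts.

**(F1)** The relation $\approx$ survives post-processing and common mixtures, and extends from events to $[0,1]$-valued functions. A chain of relations with parameters $(\varepsilon_i,\delta_i)$ yields parameters $(\sum\varepsilon_i,\ e^{\sum\varepsilon_i}\sum\delta_i)$.

**(F2)** Consider an adaptive sequence of Gaussian mechanisms whose mean shifts have Mahalanobis norms at most $\mu_i$. If $\varepsilon'\le1$, $\delta'\le1/e$ and $\sum\mu_i^2\le\varepsilon'^2/(4\ln(1/\delta'))$, then the two sequences are $\approx_{\varepsilon',\delta'}$. This follows from Rényi composition and conversion [20].

**(F3)** For $Z\sim\mathcal N(0,I_d)$, $\Pr[\|Z\|>2\sqrt d]\le e^{-d/2}$. For a uniform unit vector $\nu$ and fixed $w\ne0$, $\Pr[|\langle w,\nu\rangle|\ge t\|w\|]\le2e^{-dt^2/2}$.

Call an input *consistent* if the model given to $u$ minimizes the full objective. Passing through the certifier gives the only property of certificates that our lower bounds use.

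**(R)** On two consistent inputs with the same retained data, the outputs are $\approx_{2\varepsilon,4\delta}$. The same holds for any one peer's view, and hence for its list of queries.

Set $\sigma=1/(16\sqrt d)$.

**Lemma A.1 (Few users cannot detect a small shift).** *Let $a_i=X+\xi_i-\bar\xi$ for $i\le p$, where the $\xi_i\sim\mathcal N(0,\sigma^2I)$ are independent with average $\bar\xi$. Deal some of these vectors to $u$ and the rest equally among the peers. Suppose each user's input is a fixed, user-specific function of its own vectors, and that $u$ and $k$ peers together hold $K\le2p/3$ vectors. If $\varepsilon'\le1$ and*
$$\|X-X'\|\le\frac{\varepsilon'}{64\sqrt{Kd\Lambda}},$$
*then the entire executions under $X$ and $X'$ are $\approx_{\varepsilon',\delta}$.*

*Proof.* Reveal $u$'s vectors first, and reveal a peer's vectors when it first receives the token. The unrevealed vectors remain exchangeable. The execution therefore has the law of a post-processing of $(a_1,\dots,a_K)$ that does not depend on $X$.

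This tuple is Gaussian with mean $(X,\dots,X)$ and covariance $\sigma^2(I_K-\mathbf 1\mathbf 1^\top/p)\otimes I_d$. The squared Mahalanobis shift is
$$\frac{K\|X-X'\|^2}{\sigma^2(1-K/p)}\le768\,Kd\,\|X-X'\|^2\le\frac{\varepsilon'^2}{4\Lambda}.$$
Apply (F2). ∎

For $h>0$ and $\Lambda\le d'\le d$, put
$$b=\lfloor\Lambda\rfloor,\qquad j=\lfloor b/(112\varepsilon)\rfloor,\qquad\alpha=jh/(2\sqrt b).$$
By (1), $b$ is large, so $\alpha=\Theta(h\sqrt\Lambda/\varepsilon)$. Join every two vertices of $\{\pm\alpha\}^{d'}$ that differ in at most $b$ coordinates, and cut each segment into $j$ equal *links*. There are at most $4^{d'}j$ links. Each has length at most $h$, and its endpoints have norm at most $h\sqrt{d\Lambda}/\varepsilon$.

**Lemma A.2 (Block packing).** *Suppose distributions $P_x$ on $\mathbb R^{d'}$ satisfy $P_x\approx_{7\varepsilon,\,\varepsilon\sqrt\delta}P_{x'}$ for every link $(x,x')$. Then some vertex $x$ has*
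$$\mathbb E_{\theta\sim P_x}\|\theta-x\|^2\ge c\,d'h^2\Lambda/\varepsilon^2.$$

*Proof.* Fix a block of $b$ coordinates and the signs outside it. Let $x$ be uniform among the resulting $2^b$ vertices, and let $x_0$ be a fixed one of them. Let $E_x$ be the event that $\theta$ has the sign of $x$ in at least $3b/4$ coordinates of the block.

Hoeffding's inequality gives $\mathbb E_xP_{x_0}(E_x)\le e^{-b/8}$. Chaining $j$ links, with $7j\varepsilon\le b/16$, gives
$$\mathbb E_xP_x(E_x)\le e^{b/16}\big(e^{-b/8}+j\varepsilon\sqrt\delta\big)\le e^{-b/16}+be^{-7b/16}\le\tfrac12 .$$
Outside $E_x$, the squared error on the block is at least $b\alpha^2/4$. Average over the outside signs and sum over $\lfloor d'/b\rfloor$ disjoint blocks. The average squared error is at least $d'\alpha^2/16$. ∎

**Hard examples.** Let $[a]=a$ if $\|a\|\le1/2$, and $[a]=0$ otherwise. Define $q_a(\theta)=\frac12\|\theta\|^2-\langle[a],\theta\rangle$. Call $\psi$ *admissible* if $\|\nabla\psi\|\le1/4$ and $\|\nabla^2\psi\|\le1/4$ everywhere, and $\nabla^2\psi$ is $M/2$-Lipschitz. Since $1/\omega\le2$, we then have $q_a+\psi/\omega\in\mathcal Z_M$.

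## Appendix B. Proofs of Main Results

### B.1 Proof of Proposition 3.4

Every average of losses has its minimizer in the ball of radius $2$, where all gradients have norm at most $5$. By (2) and strong convexity,
$$\|g\|\le10r,\qquad\|\theta_0-\theta_1\|\le20r. \tag{4}$$

Let $\theta^*$ minimize $\mathcal L$, so that $\mathcal L(\theta)-\mathcal L^*\le\|\theta-\theta^*\|^2$. The distance from an empirical minimizer to $\theta^*$ is at most twice the norm of the empirical gradient at $\theta^*$. With $p$ i.i.d. examples, its expected square is thus at most $100/p$.

For (a), add Gaussian noise of scale $40r\sqrt\Lambda/\varepsilon$ to $\theta_0$ and use (F2). For (b), run $O(\ln n)$ gradient steps from $0$ on the data of $k$ fixed peers.

For (c), draw $S$ as in Algorithm 1 and put
$$\zeta=\nabla F_S(\theta_0)-\nabla F_S(\theta_1)-g.$$
This is a centered average of $k$ independent vectors of norm at most $40r$. Hence $\mathbb E\|\zeta\|\le40r/\sqrt k$, and McDiarmid's inequality gives
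$$\Pr\big[\|\zeta\|>80r\sqrt{\Lambda/k}\big]\le\delta/8. \tag{5}$$

The function $F_S(\theta)-\langle\nabla F_S(\theta_0)-g,\theta\rangle$ has gradient $-\zeta$ at $\theta_1$ and gradient $g$ at $\theta_0$. Its minimizer is therefore within $2\|\zeta\|$ of $\theta_1$, and always within $20r$ of $\theta_0$. Approximate it to within $r/\sqrt k$ by $O(\ln2k)$ gradient steps from $\theta_0$, then add noise of scale $Cr\Lambda/(\varepsilon\sqrt k)$.

The certifier's iterates stay at $\theta_1$, so (5) and (F2) certify the output. The risk is $O(1/n+r^2+d\Lambda^2r^2/(\varepsilon^2k))$, which gives the stated bound. ∎

### B.2 Proof of Theorem 5.1

**Step 1: Contraction.** Put $\Delta=\theta_0-\theta_1$, $H_j=\nabla^2F_S(w_j)$ and $\bar H=\int_0^1\nabla^2F_S(\theta_1+t\Delta)\,dt$. Since $\bar H\Delta=g+\zeta$,
$$\bar\theta_{j+1}-\theta_1=H_j^{-1}\big[(H_j-\bar H)\Delta+\zeta\big],\qquad\|H_j-\bar H\|\le M(\|w_j-\theta_1\|+10r).$$
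By (5), (F3) and (1), with probability at least $1-\delta/7$ we have $\|\zeta\|\le80r\sqrt{\Lambda/k}$ and $\|Z_j\|\le2\sqrt d$ for all $j<J$. On this event, $\|\bar\theta_j-\theta_1\|\le\varrho_j$ implies
$$\|\bar\theta_{j+1}-\theta_1\|\le40Mr\cdot3\sqrt d\,\kappa_j\varrho_j+\beta\le\varrho_j/2+\beta=\varrho_{j+1}.$$
The base case is (4).

**Step 2: Certificate.** For the analysis, modify the run by projecting each $\bar\theta_j$ onto the ball $B(\theta_1,\varrho_j)$. By Step 1, this changes the run with probability at most $\delta/7$.

In the certifier's run, $g=0$ and every $\bar\theta_j$ equals $\theta_1$. Since $\sum_j\kappa_j^{-2}=\varepsilon^2/(8\Lambda)$, (F2) shows that $(S,w_0,\dots,w_{J-1},\hat\theta)$ is $\approx_{\varepsilon,\delta/2}$ between the modified run and the certifier's run. All messages are functions of this tuple and the retained data. Undoing the modification gives additive error at most $\delta/2+e\delta/7<\delta$.

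**Step 3: Risk.** For every request and every outcome, $\|\bar\theta_J-\theta_0\|\le2\|g\|\le20r$. Hence
$$\max_{D_f}\|\hat\theta-\theta^*\|\le\|\theta_0-\theta^*\|+20r+\kappa_J\varrho_J\|Z_J\|.$$
The hypothesis gives $Mr\le1/\sqrt d$, so $\varrho_J=O\big(r\sqrt{\Lambda/\min\{k,d\}}\big)$. Square and take expectations. ∎

### B.3 Proof of Theorem 5.2

The upper bound is Proposition 3.4(a,b). For the lower bound, fix a small absolute constant $c_0\le1/128$ and set
$$h=c_0\min\Big\{r,\frac{\varepsilon}{\sqrt{kn_0d\Lambda}}\Big\},\qquad R=h\sqrt{\frac d{128\Lambda_Q}},\qquad s=\min\Big\{\frac r4,\frac R2\Big\}.$$
By the choice of $c_0$ and by (1), $h/s$ is below any prescribed absolute constant, and $h\le R\le c_0$.

**Step 1: Instances.** For $\|x\|\le1/32$, define the experiment $\mathrm{IID}(x)$ as follows. Draw $\mu\sim\mathcal N(x,\sigma^2I)$. Give the users $n$ examples $q_{\mu+\xi_i}$, with independent $\xi_i\sim\mathcal N(0,\sigma^2I)$. Train, and delete the first $m$ examples of $u$.

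Index the retained examples by $i\le p:=n-m$. Their vectors can be written as
$$a_i=X+\xi_i-\bar\xi,\qquad X=x+y,\qquad y\sim\mathcal N\big(0,(1+1/p)\sigma^2I\big),$$
where $y$ is independent of the residuals $\xi_i-\bar\xi$.

More generally, let $\mathrm{Run}(X,\psi;Y,g)$ denote the following execution.

- The retained vectors are $a_i=X+\xi_i-\bar\xi$.
- The retained examples are $q_{a_i}$ at $u$, and $q_{a_i}+\psi/\omega$ at the peers.
- User $u$ receives the *request* $(Y,g)$: the model $Y+g$ and a forget set of $m$ copies of $q_{Y+g/r}$.

In this proof and the next, $g$ is a free vector with $\|g\|\le r/4$.

By (F3), except with probability $\delta$, we have $\|y\|\le0.18$ and all residuals have norm at most $1/8$. On this event no vector in the runs below is truncated. We apply (R) only on this event, at an extra additive cost of $O(\delta)$.

The full objective has gradient $\theta-(1-r)X-rY-g+\nabla\psi(\theta)$. So the input is consistent exactly when
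$$\nabla\psi(Y+g)=(1-r)(X-Y). \tag{6}$$
Lemma A.1 applies with $K=(k+1)n_0-m\le2kn_0$, because $K/p\le(k+1)/(N+1)\le2/3$. Thus moving only the first argument of $\mathrm{Run}$ by at most $h$ costs $(\varepsilon,\delta)$.

**Step 2: Bumps.** Fix a smooth function $\varphi$ of $\|t\|^2$ that equals $\|t\|^2/2$ for $\|t\|\le1/2$ and vanishes for $\|t\|\ge1$. Its first three derivatives have operator norms bounded independently of $d$. For $0<h'\le h$ and $\rho\in\{R,3R\}$, the *bump* of radius $\rho$ and shift $h'$ at $X'$ is
$$\psi(\theta)=\lambda\rho^2\varphi\Big(\frac{\theta-X'}\rho\Big),\qquad\lambda=\frac{(1-r)h'}{s-h'}\le\frac{2h}s .$$
Its gradient and Hessian are $O(h/s)$. The Lipschitz constant of its Hessian is
$$O\Big(\frac h{sR}\Big)=O\Big(\frac1s\sqrt{\frac{\Lambda_Q}d}\Big),\qquad\text{where}\quad\frac1s=O\Big(\frac1r+\frac{\Lambda_Q\sqrt{kn_0}}\varepsilon\Big).$$
By (3), $\psi$ is admissible.

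If $X'=X+h'\nu$ for a unit vector $\nu$, then $\nabla\psi(X+s\nu)=\lambda(s-h')\nu=(1-r)(X'-X)$. By (6), the following three runs are consistent:
$$\mathrm{Run}(X,0;X,g),\qquad\mathrm{Run}(X',\psi;X,s\nu),\qquad\mathrm{Run}(X',\psi;X',0).$$

**Step 3: Queries cannot point along the forget direction.** Let $E(Y,\nu)$ be the event that some peer queries a point $w$ with
$$\|w-Y\|\le4R\quad\text{and}\quad|\langle w-Y,\nu\rangle|\ge h/2 .$$
Fix retained data with mean $Y$, having either no bump or a bump at $Y$. Draw an independent uniform unit vector $\nu$, and issue any consistent request depending on $\nu$. We claim that
$$\Pr[E(Y,\nu)]=O(N\delta). \tag{7}$$

Under the reference request $(Y,0)$, the queries are independent of $\nu$. By (F3), a given peer then causes the event with probability at most $2Q\exp(-dh^2/(128R^2))=2\delta$. For each $\nu$, transfer that peer's probability to the actual request by (R). Averaging over $\nu$ and summing over peers proves (7).

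**Step 4: No query comes near the optimum.** We claim that, for each fixed $x$ and $g$, with $X=x+y$,
$$\Pr\big[\text{some query of }\mathrm{Run}(X,0;X,g)\text{ lies in }B(X,2R)\big]=O(N^2\delta). \tag{8}$$

Draw a uniform unit vector $\nu$ and put $X'=X+h\nu$. Let $\psi$ be the bump of radius $3R$ and shift $h$ at $X'$. Consider
$$\mathsf R_0=\mathrm{Run}(X,0;X,s\nu),\qquad\mathsf R'=\mathrm{Run}(X,\psi;X,s\nu),\qquad\mathsf R_1=\mathrm{Run}(X',\psi;X,s\nu).$$
Let $w$ be the first query in the closed ball $B(X',3R)$. Since $\langle X'-X,\nu\rangle=h$, whenever $w$ exists at least one of the following events occurs:
$$A_0:\ |\langle w-X,\nu\rangle|\ge h/2,\qquad\quad A_1:\ |\langle w-X',\nu\rangle|\ge h/2 .$$

The event $A_0$ implies $E(X,\nu)$. By (7), it has probability $O(N\delta)$ in $\mathsf R_0$.

The runs $\mathsf R_0$ and $\mathsf R'$ coincide up to and including the choice of $w$. So $A_1$ has the same probability in both. Applying Lemma A.1 to $\mathsf R'$ and $\mathsf R_1$, conditionally on $y$ and $\nu$, gives
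$$\Pr_{\mathsf R_0}[A_1]\le e\Pr_{\mathsf R_1}[E(X',\nu)]+\delta .$$

Write the last probability as $\mathbb E\,f(X',\nu)$. Here $f(Y,\nu)$ is the probability of $E(Y,\nu)$ when the mean and the bump are at $Y$ and the request is $(Y-h\nu,s\nu)$.

We cannot apply (7) yet, because $X'$ depends on $\nu$. However, $h/\sigma\le1/(2\sqrt\Lambda)$. For each fixed $\nu$, (F2) applied to $y$ therefore gives $X'\approx_{1,\delta}X$. Hence
$$\mathbb E\,f(X',\nu)\le e\,\mathbb E\,f(X,\nu)+\delta=O(N\delta),$$
where (7) now applies because $X$ is independent of $\nu$.

Thus $\mathsf R_0$ queries $B(X,2R)\subseteq B(X',3R)$ with probability $O(N\delta)$. Transfer this bound from the request $(X,s\nu)$ to the request $(X,g)$ by (R), one peer at a time. Summing over peers gives (8).

**Step 5: The output hides the optimum.** Let $P_x$ be the law of $\hat\theta-y$ in $\mathrm{IID}(x)$. Take a link $(x,x')$ with $d'=d$. Its endpoints have norm at most $c_0$. Write $x'=x+h'\nu$ with $\|\nu\|=1$, and put $X=x+y$ and $X'=x'+y$. Let $\psi$ be the bump of radius $R$ and shift $h'$ at $X'$. Its support lies in both $B(X,2R)$ and $B(X',2R)$.

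The laws of $(y,\hat\theta)$ satisfy the following chain, with additive error $O(N^2\delta)$ in each line:
$$\begin{aligned}
\mathrm{IID}(x)&\approx_{2\varepsilon}\mathrm{Run}(X,0;X,s\nu)&&\text{by (R)}\\
&\approx_{0}\ \mathrm{Run}(X,\psi;X,s\nu)&&\text{by (8) at }x\\
&\approx_{\varepsilon}\ \mathrm{Run}(X',\psi;X,s\nu)&&\text{by Lemma A.1}\\
&\approx_{2\varepsilon}\mathrm{Run}(X',\psi;X',0)&&\text{by (R)}\\
&\approx_{0}\ \mathrm{Run}(X',0;X',0)&&\text{by (8) at }x'\\
&\approx_{2\varepsilon}\mathrm{IID}(x')&&\text{by (R).}
\end{aligned}$$
By (F1) and (1), $P_x\approx_{7\varepsilon,\,\varepsilon\sqrt\delta}P_{x'}$. Lemma A.2 now supplies an $x$ such that, in $\mathrm{IID}(x)$,
$$\mathbb E\|\hat\theta-X\|^2\ge cV,\qquad V:=\min\Big\{\frac1{kn_0},\frac{d\Lambda r^2}{\varepsilon^2}\Big\}.$$

**Step 6: Population risk.** Given $\mu$, the data are i.i.d. The excess risk is $\frac12\|\hat\theta-\tilde\mu\|^2$, where $\tilde\mu$ is the conditional mean of $[\mu+\xi_1]$. Jensen's inequality, Cauchy–Schwarz and (F3) give $\mathbb E\|\tilde\mu-\mu\|^2=O(e^{-d/4})$. By (1), this is an arbitrarily small multiple of $1/n$.

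Since $\mathbb E\|X-\mu\|^2=d\sigma^2/p\le1/n$, Step 5 yields $\mathrm{Risk}\ge cV-C/n$. Moreover, the Bayes error for estimating $\mu$ from all $n$ untruncated vectors is $d\sigma^2/(n+1)$, so $\mathrm{Risk}\ge c/n$. A convex combination of these two bounds gives $\mathrm{Risk}=\Omega(1/n+V)$. ∎

### B.4 Proof of Theorem 5.3

Set $h=c_0\min\{r,\varepsilon/\sqrt{kd\Lambda}\}$. Split $\theta=(\theta',\theta'')\in\mathbb R^{d'}\times\mathbb R^{d-d'}$ with $d'=\lfloor d/2\rfloor$, and view both factors as subspaces of $\mathbb R^d$. Place the links of Lemma A.2 in the first factor. By (1), there are at most $4^d$ of them.

**Step 1: Tables.** Let $\rho=r/2048$. In the second factor, take a maximal $2\rho$-separated subset of $B(0,r/4)$ containing $0$. By a volume comparison it has at least $256^{d/2}=16^d$ points. We can therefore give each link its own set of $W=2^d$ nonzero points, called *addresses*.

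For an address $g$ of the link $(x,x')$, let $\nu$ be the unit vector along $x'-x$ and define
$$\psi_g(\theta)=\rho\,\|x'-x\|\,\sin\Big(\frac{\langle\nu,\theta'-x\rangle}\rho\Big)\,\chi\Big(\frac{\theta''-g}\rho\Big).$$
Here $\chi$ is a fixed smooth radial cutoff that equals $1$ near $0$ and is supported in $B(0,1/2)$. These functions have disjoint supports, vanish near $\{\theta''=0\}$, and satisfy $\nabla\psi_g(x+g)=x'-x$. Their first three derivatives are $O(h)$, $O(h/r)$ and $O(h/r^2)$. For small $c_0$ and $M\ge C/r$, every sum of distinct $\psi_g$ is admissible.

Draw an independent uniform threshold $T_g\in\{0,\dots,N\}$ for each address. Give each of the $N+1$ users one vector $a_v=X+\xi_v-\bar\xi$, where $X$ lies on a link. All retained examples of $u$ equal $q_{a_u}$. All examples of peer $v$ equal
$$q_{a_v}+\frac1\omega\sum_g\mathbf 1[v\le T_g]\,\psi_g .$$
The request $(Y,g)$ now consists of the model $Y+g$ and $m$ copies of $q_{a_u+g/r}$.

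Let $G$ be the event that all residuals $\xi_v-\bar\xi$ have norm at most $1/8$. It has probability at least $1-\delta$. On $G$ nothing is truncated, and
$$F(\theta)=\tfrac12\|\theta\|^2-\langle X,\theta\rangle+\sum_g\frac{T_g}N\psi_g(\theta).$$
Under the request $(Y,g)$, the full objective is $F-\langle g,\cdot\rangle$. Thus $\theta_1=X$, and the reference request $(X,0)$ is consistent for all thresholds. Let $P_x$ be the law of $\hat\theta'$ with mean $x$ and the reference request, conditionally on $G$.

**Step 2: Hybrids.** Fix a link $(x,x')$ and put $X_i=x+\frac iN(x'-x)$ for $0\le i\le N$. The experiment $\mathsf H_i$ chooses a uniform address $g$ of this link, sets $T_g=i$, uses the mean $X_i$, and issues the request $(x,g)$. On $G$ it is consistent, because
$$\nabla F(x+g)=x+g-X_i+\tfrac iN(x'-x)=g .$$

Forcing the threshold at a random address changes the law of the thresholds by a likelihood ratio of variance $N/W$. The change in total variation is therefore at most $\sqrt{N/W}\le\delta$. By (R), the laws of $\hat\theta'$ in $\mathsf H_0$ and $\mathsf H_N$ are $\approx_{2\varepsilon,O(\delta)}$ to $P_x$ and $P_{x'}$ respectively.

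Let $\mathsf H_i'$ be $\mathsf H_i$ with the mean changed to $X_{i-1}$. Lemma A.1, with $K=k+1$ and $p=N+1$, gives $\mathsf H_i'\approx_{\varepsilon/N,\,\delta}\mathsf H_i$.

**Step 3: One table entry cannot be retrieved.** We show that the outputs of $\mathsf H_{i-1}$ and $\mathsf H_i'$ are within $O(\delta)$ in total variation.

Let $I$ be the set of this link's addresses whose threshold lies in $\{i-1,i\}$. Condition on $I$, on the thresholds outside $I$, and on Gaussian vectors satisfying $G$. These have the same law in both experiments.

The address $g$ is now uniform in $I$. The bits $t_a=\mathbf 1[T_a=i]$ for $a\in I$ are independent and uniform, except that $t_g=0$ in $\mathsf H_{i-1}$ and $t_g=1$ in $\mathsf H_i'$. Only peer $i$'s input depends on $t$.

Merge all other users into one party, and let $\Pi$ be peer $i$'s list of messages. The two parties have independent coins, so probabilities factor:
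$$\Pr[\Pi=\pi,\ \hat\theta\in E]=A(\pi,t)\,B_{\rm req}(\pi,E),$$
where only the second factor depends on the request.

Fix $g$. For $b\in\{0,1\}$, let $A_b(\pi)$ be the average of $A(\pi,t)$ over all $t$ with $t_g=b$. Define $\phi=(1-A_1/A_0)_+\in[0,1]$, with $\phi=0$ where $A_0=0$. The distance between the two outputs is at most
$$\sum_\pi\big(A_0(\pi)-A_1(\pi)\big)_+B_{(x,g)}(\pi,\mathbb R^d)=\mathbb E\big[\phi(\Pi)\,\big|\,t_g=0,\ \text{request }(x,g)\big].$$

When $t_g=0$, both $(x,g)$ and the reference request $(X_{i-1},0)$ are consistent. By (R), the last expression is at most $e^2\tau_g+4\delta$, where
$$\tau_g=\sum_\pi\big(A_0(\pi)-A_1(\pi)\big)_+B_{\rm ref}(\pi,\mathbb R^d).$$
This is the total variation distance between the laws of $\Pi$ given $t_g=0$ and given $t_g=1$, under the reference request with uniform $t$.

That experiment does not depend on $g$. Let $\mathrm I$ denote mutual information in it. Pinsker's inequality and independence of the bits give
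$$\sum_{g\in I}\tau_g^2\le2\sum_{g\in I}\mathrm I(t_g;\Pi)\le2\,\mathrm I(t;\Pi)\le2B .$$

Since $|I|-1\sim\mathrm{Bin}(W-1,2/(N+1))$, we have $\mathbb E[1/|I|]\le(N+1)/(2W)$. Therefore
$$\mathbb E\,\tau_g\le\sqrt{(N+1)B/W}\le\sqrt{N+1}\;2^{-d/4}\le\delta,$$
which proves the claim.

**Step 4: Conclusion.** Chaining Steps 2 and 3 over $i=1,\dots,N$ gives $P_x\approx_{5\varepsilon,\,O(N\delta)}P_{x'}$ for every link. By (1) and Lemma A.2, some vertex $x$ satisfies
$$\mathbb E\big[\|\hat\theta-x\|^2\,\big|\,G\big]\ge c\min\{1/k,\ d\Lambda r^2/\varepsilon^2\}.$$
On $G$ the input is consistent and $\theta_1=x$. Some realization of the data therefore satisfies the stated bound. ∎
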